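# How Many Edges Does It Take to Fit a Graph to Vector Data?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning on Graphs, Sparsification, Graph Laplacians, Optimal Transport

## Abstract

Daitch, Kelner and Spielman proved that any $n$ vectors in $\mathbb{R}^d$ have a best-fitting graph with at most $(d+1)n$ edges. They conjectured that a nearly best fit can be sparse in every dimension. We determine, up to a constant factor and for all $n$, $d$ and $\varepsilon$, how many edges are needed to come within a factor $1+\varepsilon$ of the best fit. In high dimension, when $\varepsilon\to0$ and $1/\varepsilon=n^{o(1)}$, we also find the constant: the answer is $(1+o(1))\,n\ln n/(\varepsilon\ln(1/\varepsilon))$. With only $sn$ edges, for fixed $s\ge2$, the best factor that can be guaranteed is $n^{\Theta(1/s)}$.

## 1. Introduction

Suppose that a graph is to be fitted to vectors $x_1,\dots,x_n\in\mathbb{R}^d$, where $n\ge2$, and that we can tolerate a prescribed loss in the quality of the fit.

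"How many edges do we have to keep?"

We use the measure of fit of (Daitch et al., 2009). A graph is given by weights $w_{ij}=w_{ji}\ge0$ with $w_{ii}=0$. Its edges are the pairs of positive weight, and its weighted degrees are $d_i=\sum_jw_{ij}$. Set

$$\delta_i(w)=\sum_jw_{ij}(x_i-x_j),\qquad f(w)=\sum_i\|\delta_i(w)\|^2 .$$

Thus $f(w)=\|LX\|_F^2$, where $L$ is the Laplacian and $X$ is the data matrix. Fix $\alpha\in[0,1)$, and call a graph *feasible* if

$$\sum_i\max(0,1-d_i)^2\le\alpha n .$$

The feasible graphs that minimize $f$ are the *hard graphs* when $\alpha=0$, and the *$\alpha$-soft graphs* otherwise. A feasible graph is *$\varepsilon$-optimal* if its value is at most $1+\varepsilon$ times the minimum. Let $m_\alpha(n,d,\varepsilon)$ be the least $m$ such that every list of $n$ vectors in $\mathbb{R}^d$ has an $\varepsilon$-optimal graph with at most $m$ edges.

Theorem 3.1 of (Daitch et al., 2009) states that

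$$m_\alpha(n,d,0)\le(d+1)n. \tag{1}$$

This says nothing once $d\ge n/2$, and its authors conjectured that allowing approximation restores sparsity in every dimension. Later, (Cheng et al., 2018) showed that for $d=1$ a hard graph can be supported on a path. Spectral sparsifiers (Spielman & Teng, 2011; Batson et al., 2012), including those that preserve degrees (Chu et al., 2018), do not settle the conjecture. They approximate the quadratic form of $L$, whereas $f$ involves that of $L^2$.

We determine the whole tradeoff. With

$$H(\varepsilon)=\ln(1+\varepsilon)+\varepsilon\ln(1+1/\varepsilon),$$

we prove for all $n$, $d$ and $\varepsilon>0$ that

$$m_\alpha(n,d,\varepsilon)=\Theta\!\left(n\cdot\min\Big\{d,\ n,\ 1+\frac{\ln n}{H(\varepsilon)}\Big\}\right). \tag{2}$$

So the conjecture is true if "sparse" means $O(n\log n)$ edges. It is false if "sparse" means $O(n)$ edges, whatever constant factor of approximation is allowed. Letting $\varepsilon\to0$ shows that the order of (1) cannot be improved for exact optima when $d\le n$. For small $\varepsilon$, we show that $n\ln n/H(\varepsilon)$ even has the right leading constant. Our upper bounds are attained by reweighted subgraphs of an optimal graph, while our lower bounds hold against all graphs.

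The upper bound draws on several existing ideas. We test the vectors $\delta_i$ against an optimal transport map, as (Serre, 2018; 2020) does for the divergence of a positive tensor, including tensors supported on graphs. Our map comes from a power diagram with cells of prescribed measure (Aurenhammer et al., 1998). We then keep some linear equations exact, as in the proof of (1), and accept in the other directions an error like that in Maurey's lemma (Pisier, 1981). A randomized way of combining such guarantees appears in (Bansal, 2019). We instead add a concave penalty and bound the support using second-order optimality, a method used for spectral sparsification in (Friedland, 2026).

Section 2 describes the construction. Section 3 states the theorems and proves their upper bounds. Sections 4.1, 4.2 and 4.3 give three families of data sets that establish the lower bounds.

## 2. Constructing the graphs

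We will often use the following identity, which holds for all vectors $y_1,\dots,y_n$:

$$\sum_i\langle y_i,\delta_i(w)\rangle=\sum_{i<j}w_{ij}\langle y_i-y_j,\,x_i-x_j\rangle. \tag{3}$$

Taking $y_i=x_i$ shows that a bound on $f$ bounds the weight of every edge between unequal vectors. Weights between equal vectors may be capped at 1 without affecting $f$ or feasibility. In particular, the minimum of $f$ over feasible graphs is attained.

In the rest of this section the $x_i$ are distinct.

### 2.1. A subspace for each vertex

Let $g$ be a standard Gaussian vector in $\mathbb{R}^d$, and let $\Phi$ be the standard normal distribution function. We first recall how to divide Gaussian space equally among the data.

**Lemma 2.1.** *There are numbers $\phi_1,\dots,\phi_n$ such that, with $A_{ij}(g)=\langle g,x_i-x_j\rangle-\phi_i+\phi_j$, each cell*

$$C_i=\{g: A_{ij}(g)\ge0\text{ for all }j\}$$

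*has probability $1/n$.*

*Proof.* The convex function $\mathbb{E}\max_i(\langle g,x_i\rangle-\phi_i)$ is at least $\max_i(-\phi_i)$, so it attains a minimum on the hyperplane $\sum_i\phi_i=0$. Ties have probability zero, so the function is differentiable, with $i$th partial derivative $-\Pr[g\in C_i]$. At the minimum these derivatives are equal, and they sum to $-1$. $\square$

Write $\mathbb{E}_i$ for expectation conditioned on $g\in C_i$, and put

$$u_i=\mathbb{E}_i\,g,\qquad \rho_{ij}=\mathbb{E}_i\,A_{ij}(g).$$

For $i\ne j$ we have $\rho_{ij}>0$ and

$$\rho_{ij}+\rho_{ji}=\langle u_i-u_j,\,x_i-x_j\rangle. \tag{4}$$

A cell of probability $1/n$ cannot have many independent walls near its centroid. We quantify this with the positive, strictly decreasing function

$$\psi(t)=\max\Big\{-\ln\Phi(t),\ \ln\frac{\sqrt{2\pi}}{e\,t}\Big\},\qquad t>0 .$$

The first term will govern small $\varepsilon$, and the second large $\varepsilon$.

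**Lemma 2.2.** *For every $i$, we have $\|u_i\|^2\le2\ln n$. For every $\theta>0$, there is a subspace $T_i$ of dimension at most $\ln n/\psi(\theta)$ such that*

$$\operatorname{dist}(x_i-x_j,T_i)\le\rho_{ij}/\theta\quad\text{for all }j\ne i. \tag{5}$$

*Proof.* If $Z\ge0$ is a function of $g$ with $\mathbb{E}Z=1$, Jensen's inequality gives

$$\mathbb{E}_i\ln Z\le\ln\mathbb{E}_iZ\le\ln n. \tag{6}$$

The choice $Z=\exp(\langle u_i,g\rangle-\|u_i\|^2/2)$ proves the first claim.

Build $T_i$ greedily, starting from $\{0\}$. As long as some $j$ violates (5), enlarge $T_i$ by $x_i-x_j$. Let $j_1,\dots,j_r$ be the indices chosen. Apply Gram–Schmidt to the vectors $x_i-x_{j_k}$ in this order, obtaining orthonormal vectors $e_1,\dots,e_r$. Put $b_k=\langle x_i-x_{j_k},e_k\rangle$ and $t_k=\rho_{ij_k}/b_k$. The greedy rule says that $0<t_k<\theta$.

The variables $\xi_k=\langle g,e_k\rangle$ are independent standard normals, and

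$$A_{ij_k}(g)/b_k=\xi_k+\omega_k,$$

where $\omega_k$ is an affine function of $\xi_1,\dots,\xi_{k-1}$. The indicator $I_k$ of the event $\xi_k+\omega_k\ge0$ equals 1 on $C_i$, and $\mathbb{E}_i(\xi_k+\omega_k)=t_k$. With $\mu_k=\mathbb{E}_i\xi_k$, define

$$Z_k'=I_k\,\frac{\exp(\mu_k\xi_k-\mu_k^2/2)}{\Phi(\mu_k+\omega_k)},\qquad
Z_k''=I_k\,\frac{\sqrt{2\pi}}{t_k}\exp\Big(\frac{\xi_k^2}{2}-\frac{\xi_k+\omega_k}{t_k}\Big).$$

As functions of $\xi_k$, these are a truncated normal density and an exponential density, each divided by the standard normal density. So, under the Gaussian measure, each has mean 1 given $\xi_1,\dots,\xi_{k-1}$. Since $\ln\Phi$ is concave and $\mathbb{E}_i(\mu_k+\omega_k)=t_k$,

$$\mathbb{E}_i\ln Z_k'=\frac{\mu_k^2}{2}-\mathbb{E}_i\ln\Phi(\mu_k+\omega_k)\ge-\ln\Phi(t_k).$$

Dropping the term $\xi_k^2/2$ gives

$$\mathbb{E}_i\ln Z_k''\ge\ln\frac{\sqrt{2\pi}}{t_k}-1 .$$

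We may therefore choose $Z_k\in\{Z_k',Z_k''\}$ with $\mathbb{E}_i\ln Z_k\ge\psi(t_k)\ge\psi(\theta)$. The product $Z_1\cdots Z_r$ has mean 1, and (6) yields $r\,\psi(\theta)\le\ln n$. $\square$

### 2.2. A penalized program

Let $w\neq0$ be the graph to be sparsified, and fix $\varepsilon,\theta>0$. Set

$$p=\frac{2n\ln n}{\varepsilon\theta^2},\qquad q=n\Big\lfloor\frac{\ln n}{\psi(\theta)}\Big\rfloor+n+1. \tag{7}$$

Give each pair $e=\{i,j\}$ the cost $c_e=(\rho_{ij}+\rho_{ji})/\theta>0$, and let $\Gamma=\sum_ec_ew_e$. By (3) and (4), $\theta\Gamma=\sum_i\langle u_i,\delta_i(w)\rangle$. Cauchy–Schwarz and Lemma 2.2 then give

$$\Gamma^2\le\frac{2n\ln n}{\theta^2}\,f(w)=\varepsilon p\,f(w). \tag{8}$$

Let $P$ be the set of weights $w'\ge0$, supported on the edges of $w$, such that

1. $w'$ has the same weighted degrees as $w$;
2. for every $i$, the vectors $\delta_i(w')$ and $\delta_i(w)$ have the same orthogonal projection onto $T_i$;
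3. $\sum_ec_ew'_e=\Gamma$.

These conditions amount to at most $q$ linear equations, and $P$ is a compact set containing $w$. Put $\kappa=1+\sqrt{q/p}$ and $\tau=\Gamma/(\kappa p)$. Our graph $\widetilde w$ is any minimizer over $P$ of

$$F(w')=f(w')+\kappa\sum_e c_ew'_e\,\max(0,\ \tau-c_ew'_e). \tag{9}$$

## 3. Sparsity of the graphs

Our first theorem gives the order of magnitude for all values of the parameters.

**Theorem 3.1.** *Equation (2) holds for all $n\ge2$, $d\ge1$ and $\varepsilon>0$. The constant in the upper bound is absolute, and the constant in the lower bound depends only on $\alpha$.*

For accurate fits in high dimension, the two bounds meet.

**Theorem 3.2.** *Fix $\alpha\in[0,1)$. Along any sequence of parameters with $\varepsilon\to0$, $\ln(1/\varepsilon)=o(\ln n)$ and $d\ge(\ln n)/\varepsilon$,*

$$m_\alpha(n,d,\varepsilon)=(1+o(1))\,\frac{n\ln n}{\varepsilon\ln(1/\varepsilon)}.$$

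*The upper bound requires only that $\varepsilon\to0$.*

At the other extreme, we may insist on linearly many edges.

**Theorem 3.3.** *Fix $\alpha\in[0,1)$, $\eta>0$ and an integer $r\ge1$. There is a $c>0$ such that, for all sufficiently large $n$ and all $d>r$,*

$$m_\alpha(n,d,\,n^{2/r}\ln^2n)\le(r+\eta)\,n,\qquad m_\alpha(n,d,\,c\,n^{2/r})\ge(1-\alpha-\eta)\,\frac{rn}{2}.$$

All three upper bounds follow from one statement about arbitrary graphs.

**Theorem 3.4.** *Let $w$ be any graph on $n$ vectors of any dimension, let $\varepsilon,\theta>0$, and define $p$ and $q$ by (7). Then $w$ has a reweighted subgraph $\widetilde w$ with the same weighted degrees, at most $(\sqrt p+\sqrt q)^2$ edges, and $f(\widetilde w)\le(1+\varepsilon)f(w)$.*

*Proof.* The reweighted subgraphs with the prescribed degrees and edge bound form a compact set, and $f$ is jointly continuous in the weights and the data. By perturbing the data and taking a limit, we may assume that the vectors are distinct. We may also assume $w\ne0$.

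Let $\widetilde w$ minimize (9). On $P$, the penalty lies between $0$ and $\kappa\tau\Gamma=\Gamma^2/p$. So, by (8),

$$f(\widetilde w)\le F(\widetilde w)\le F(w)\le(1+\varepsilon)f(w).$$

It remains to count edges. At most $\Gamma/\tau=p+\sqrt{pq}$ of them have $c_e\widetilde w_e\ge\tau$. Let $Q$ be the set of the others, those with $0<c_e\widetilde w_e<\tau$.

Let $V$ be the space of signed weights $z$, supported on $Q$, that satisfy the homogeneous versions of conditions 1–3. Then $\dim V\ge|Q|-q$. For $z\in V$ and small $|t|$, the point $\widetilde w+tz$ lies in $P$, and $F(\widetilde w+tz)$ is a polynomial in $t$ of degree at most two. By minimality, its coefficient of $t^2$ is nonnegative:

$$f(z)\ge\kappa\sum_{e\in Q}(c_ez_e)^2. \tag{10}$$

Let $\Pi_i$ be the projection onto $T_i^\perp$. For $e=\{i,j\}$, let $v_e\in(\mathbb{R}^d)^n$ have $i$th block $\Pi_i(x_i-x_j)/c_e$, $j$th block $\Pi_j(x_j-x_i)/c_e$, and all other blocks zero. By (5),

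$$\|v_e\|^2\le\frac{\rho_{ij}^2+\rho_{ji}^2}{(\rho_{ij}+\rho_{ji})^2}\le1 .$$

For $z\in V$ we have $\delta_i(z)\perp T_i$ for all $i$, and so $f(z)=\|\sum_e c_ez_ev_e\|^2$. By (10) and the Courant–Fischer theorem, the Gram matrix of $(v_e)_{e\in Q}$ has at least $|Q|-q$ eigenvalues that are at least $\kappa$. It is positive semidefinite and has trace at most $|Q|$. Hence $\kappa(|Q|-q)\le|Q|$, which says that $|Q|\le q+\sqrt{pq}$. Adding the two counts proves the theorem. $\square$

*Proof of the upper bounds in Theorems 3.1–3.3.* Apply Theorem 3.4 to an optimal graph. The result is feasible because the degrees are unchanged, so we only have to choose $\theta$. We use the standard tail estimate

$$\psi(\theta)\ge1-\Phi(\theta)\ge\frac{e^{-\theta^2/2}}{6\theta}\qquad(\theta\ge1).$$

For Theorem 3.1, the bounds $(d+1)n$ and $\binom n2$ are already available. As $(\sqrt p+\sqrt q)^2\le2(p+q)$, it suffices to make both $\varepsilon\theta^2$ and $\psi(\theta)$ at least a constant times $H(\varepsilon)$.

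- If $\varepsilon\le1$, then $H(\varepsilon)=\Theta(\varepsilon\ln(e/\varepsilon))$. Take $\theta^2=\ln(e/\varepsilon)$. Then $\psi(\theta)=\Omega(\sqrt\varepsilon/\theta)=\Omega(\varepsilon\theta^2)$, because $\sqrt\varepsilon\,\theta^3$ is bounded.
- If $\varepsilon\ge1$, then $H(\varepsilon)=\Theta(\ln(1+\varepsilon))$. Take $\theta=\varepsilon^{-1/4}/2$. Then $\varepsilon\theta^2=\sqrt\varepsilon/4$ and $\psi(\theta)\ge\ln(1.8\,\varepsilon^{1/4})$.

For Theorem 3.2, put $\lambda=\ln(1/\varepsilon)$ and $\theta^2=2\lambda-4\ln\lambda$. Then $p=(1+o(1))\,n\ln n/(\varepsilon\lambda)$. Also $\psi(\theta)=\Omega(\varepsilon\lambda^{3/2})$, so $q=o(p)$.

For Theorem 3.3, take $\theta=0.9\,n^{-1/r}$. Since $\sqrt{2\pi}/e>0.9$, we have $\psi(\theta)>(\ln n)/r$, and hence $q\le rn+1$. With $\varepsilon=n^{2/r}\ln^2n$ we have $p=O(n/\ln n)$. $\square$

## 4. Data sets that need many edges

Table 1 summarizes the examples. Throughout this section, implied constants may depend on $\alpha$.

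*Table 1. The data sets used for the lower bounds.*

| Data set | Range of $\varepsilon$ | Used for |
|---|---|---|
| Subsets | $\varepsilon\le1$ | Theorem 3.1 |
| Subsets with hubs | $\varepsilon\to0$ | Theorem 3.2 |
| Stretched grids | $\varepsilon\ge1$ | Theorems 3.1 and 3.3 |

A feasible graph has at most $\alpha n$ isolated vertices, so we always have

$$m_\alpha(n,d,\varepsilon)\ge(1-\alpha)n/2. \tag{11}$$

Each example starts from a *template* of $N\le n-2$ vectors in $\mathbb{R}^D$. We form $\lfloor(n-2)/N\rfloor$ groups, each a copy of the template. We bring the total to $n$ with one more group of *spare* vectors, all zero, whose size is between $2$ and $N+1$. A graph is *local* if no edge joins two different groups. In the graphs we exhibit, the spare vertices are always joined by a path of unit weights, which contributes nothing to $f$.

One extra coordinate lets us ignore all graphs that are not local.

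**Lemma 4.1.** *Let $w^0$ be feasible and local. Suppose that every feasible local graph $w$ with $f(w)\le(1+\varepsilon)f(w^0)$ has at least $m$ edges. Then, for every $d>D$, there are $n$ distinct vectors in $\mathbb{R}^d$ all of whose $\varepsilon$-optimal graphs have at least $m$ edges.*

*Proof.* If vertex $i$ lies in the $h$th group, append to $x_i$ the coordinate $\Lambda h+i/\Lambda$, and pad with zeros. For large $\Lambda$ the vectors are distinct, and the value of $w^0$ tends to its original value $f(w^0)$ as $\Lambda\to\infty$.

Suppose that for arbitrarily large $\Lambda$ there is an $\varepsilon$-optimal graph $w^\Lambda$ with fewer than $m$ edges. Its value is at most $(1+\varepsilon)f(w^0)+o(1)$. Apply (3) with $y_i$ the component of $x_i$ along the new coordinate. The left side is $O(\Lambda)$, so edges between groups have weight $O(1/\Lambda)$.

Now delete the new coordinate, which cannot increase $f$, and cap at 1 the weights between equal vectors. By the remark after (3), all weights are bounded. Any limit point is feasible and local, has fewer than $m$ edges, and has value at most $(1+\varepsilon)f(w^0)$. This contradicts the hypothesis. $\square$

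We handle the soft constraint by scaling. Let $B$ be a set of $b>\alpha n$ vertices, and put $\sigma=1-\sqrt{\alpha n/b}$. A graph is feasible if its degrees are at least $\sigma$ on $B$ and at least 1 elsewhere. Conversely, Cauchy–Schwarz shows that every feasible graph satisfies

$$\sum_{i\in B}d_i\ge\sigma b. \tag{12}$$

### 4.1. Subsets

Let $n_0=(1-\alpha)n/4$.

**Proposition 4.2.** *Let $\ell\ge1$ and $s$ be integers with $2\le s\le1+1/\varepsilon$, and let $D=s\ell$. If $D<d$ and $\binom D\ell\le n_0$, then $m_\alpha(n,d,\varepsilon)\ge nD/24$.*

*Proof.* The template consists of the indicator vectors of the $\ell$-element subsets of $\{1,\dots,D\}$. Let $B$ be the set of vertices that are not spare, so that $b\ge n-2n_0=(1+\alpha)n/2$. Write $S_i$ for the subset at vertex $i\in B$.

In $w^0$, join two subsets in the same group by an edge of weight $\sigma/(\ell(D-\ell))$ if they differ by one exchange. The degrees on $B$ equal $\sigma$. The vector $\delta_i(w^0)$ equals $\sigma/\ell$ on $S_i$ and $-\sigma/(D-\ell)$ elsewhere. So, with $\varepsilon'=1/(s-1)\in[\varepsilon,1]$,

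$$f(w^0)=(1+\varepsilon')\,\sigma^2b/\ell .$$

Let $w$ be a feasible local graph with $m$ edges, and let $i\in B$. The coordinates of $\delta_i(w)$ in $S_i$ sum to $\sum_jw_{ij}|S_i\setminus S_j|\ge d_i$. A coordinate $a\notin S_i$ equals $-\sum_{j:\,a\in S_j}w_{ij}$, and every neighbor $j$ appears in at least one such sum. Therefore

$$\|\delta_i(w)\|^2\ge\frac{d_i^2}{\ell}+\sum_jw_{ij}^2 .$$

Summing over $B$, and using Cauchy–Schwarz and (12), we obtain

$$f(w)\ge\frac{\sigma^2b}{\ell}+\frac{\sigma^2b^2}{2m}.$$

If $f(w)\le(1+\varepsilon)f(w^0)$, then $f(w)\le(1+3\varepsilon')\sigma^2b/\ell$, and so $m\ge b\ell(s-1)/6\ge nD/24$. Now apply Lemma 4.1. $\square$

*Proof of the lower bound in Theorem 3.1 for $\varepsilon\le1$.* If $d\le2$ or $n_0<2$, use (11). Otherwise let $s=\lfloor\min\{1+1/\varepsilon,\,d-1,\,n_0\}\rfloor$. Then $\ell=1$ is allowed in Proposition 4.2, and we take the largest allowed $\ell$.

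If the minimum defining $s$ is $d-1$ or $n_0$, then $D\ge s=\Omega(\min\{d,n\})$. Otherwise $1/\varepsilon\le s\le2/\varepsilon$. By the maximality of $\ell$, either $s(\ell+1)\ge d$ or $(es)^{\ell+1}>n_0$. In the first case $D\ge d/2$. In the second,

$$D\ge\frac{s\ln n_0}{2\ln(es)}=\Omega\Big(\frac{\ln n}{H(\varepsilon)}\Big).$$

As $D\ge2$ in every case, the bound follows. $\square$

### 4.2. Subsets with hubs

In the last example, each edge supplies degree to two vertices that need it. To reach the sharp constant, we arrange that almost all weight must lie on edges to a small set of hubs, which have degree to spare.

*Proof of the lower bound in Theorem 3.2.* All estimates below hold sufficiently far along the given sequence. Let $\lambda=\ln(1/\varepsilon)$, and set

$$s=\Big\lceil\frac{\lambda^{3/4}}{\varepsilon}\Big\rceil,\qquad \mu=\Big\lceil\frac{\lambda^{1/2}}{\varepsilon}\Big\rceil,\qquad \gamma=\frac\mu s,$$

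$$\ell=\Big\lfloor\frac{\ln n}{\ln(e(s+1))}\Big\rfloor-1,\qquad k=s\ell,\qquad D=k+\ell-1 .$$

These choices give

$$\ell\sim\frac{\ln n}{\lambda}\to\infty,\qquad\gamma\to0,\qquad\frac\varepsilon\gamma\to0,\qquad\gamma^2s\varepsilon\to\infty. \tag{13}$$

Also $D=o((\ln n)/\varepsilon)$, so $D<d$. Define

$$c=\frac{D}{k(\ell+\gamma(\ell-1))},\qquad\beta=1+\gamma c-\frac1k .$$

Then $\ell c\to1$, $\beta>0$, and $c=1-\beta(1-1/\ell)$.

**The template.** For $S\subseteq\{1,\dots,D\}$, let $p_S=\mathbf 1_S-(|S|/D)\mathbf 1$. Each $\ell$-set $S$ gives one *ordinary* vertex, located at $p_S$. Each $(\ell-1)$-set $R$ gives $\mu$ *hubs*, all located at $\beta p_R$. The ratio of hubs to ordinary vertices is $\mu\ell/k=\gamma$.

Since $\binom D\ell\le(e(s+1))^\ell=o(n)$, the set $B$ of ordinary vertices in all the groups has size $b=(1-o(1))n$. Write $S_i$ for the set at vertex $i$, and put $p_i=p_{S_i}$. Sums below omit the spare vertices.

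**A good graph.** Let $w^1$ join each $S$ to all the hubs in its group with $R\subset S$, using weight $1/(\mu\ell)$. Ordinary vertices have degree 1, and hubs have degree $1/\gamma$. As $\sigma\to1-\sqrt\alpha>0$, the graph $w^0=\sigma w^1$, with the path on the spare vertices added, is feasible.

The average of $p_R$ over $R\subset S$ is $(1-1/\ell)p_S$, and the average of $p_S$ over $S\supset R$ is $(1-1/k)p_R$. The choice of $c$ and $\beta$ therefore gives $\delta_i(w^1)=c\,p_i$ at both kinds of vertex. We have $\|p_S\|^2=\ell(k-1)/D$ and $\|p_R\|^2=(\ell-1)k/D\le\ell$. Put

$$\nu=\gamma c\|p_R\|^2\sim\gamma,\qquad z=c\|p_S\|^2+\nu=1-\frac{\ell c}{D}\le1 .$$

Then $f(w^1)=c^2\sum_i\|p_i\|^2=czb$.

By Lemma 4.1 and (12), after dividing all weights by $\sigma$, it suffices to bound from below the number $m$ of edges of a local graph $w$ satisfying

$$\sum_{i\in B}d_i\ge b,\qquad f(w)\le(1+\varepsilon)\,czb .$$

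Write $\delta_i=\delta_i(w)$ and $\Delta_i=\delta_i-cp_i$.

**The hubs must be used.** Let $a_{ij}=\langle p_i,x_i-x_j\rangle$, so that $\langle p_i,\delta_i\rangle=\sum_jw_{ij}a_{ij}$. Let $t_{ij}=|S_j\setminus S_i|$. If $|S\setminus R|=t$, then

$$\langle p_S,p_R\rangle+(t-1)=(1-1/k)\|p_R\|^2=(1-1/\ell)\|p_S\|^2 .$$

For distinct vertices $i$ and $j$ in one group, we thus have three cases.

- If both are ordinary, then $a_{ij}=t_{ij}\ge1\ge z$.
- If both are hubs, then $a_{ij}=\beta t_{ij}\ge0$.
- If $i$ is a hub and $j$ is ordinary, then $t_{ij}\ge1$, and
$$a_{ij}=\nu+t_{ij}-1,\qquad a_{ji}=z-\nu+\beta(t_{ij}-1).$$

Call edges of the third kind *mixed*, and let $W$ be their total weight. The three cases show that

$$J:=\sum_{i\text{ hub}}\langle p_i,\delta_i\rangle-\nu W\ge0,\qquad \sum_{i\in B}\langle p_i,\delta_i\rangle\ge z\sum_{i\in B}d_i-\nu W .$$

So $\sum_i\langle p_i,\delta_i\rangle\ge zb+J$. Expanding the square gives

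$$f(w)=\sum_i\|\Delta_i\|^2+2c\sum_i\langle p_i,\delta_i\rangle-czb .$$

Our bound on $f(w)$ now implies

$$\sum_i\|\Delta_i\|^2+2cJ\le\varepsilon cb. \tag{14}$$

There are $\gamma b$ hubs, so Cauchy–Schwarz and (14) give

$$\nu W+J=\nu b+\sum_{i\text{ hub}}\langle p_i,\Delta_i\rangle\ge\nu b-b\sqrt{\gamma\varepsilon\ell c}.$$

As $J\le\varepsilon b/2$, $\nu\sim\gamma$ and $\varepsilon/\gamma\to0$, we conclude that $W\ge(1-o(1))\,b$.

**The mixed edges must be light.** Fix a hub $i$. Put $\beta_j=1$ for ordinary $j$ and $\beta_j=\beta$ for hubs. For each of the $k$ coordinates $a\notin S_i$, let

$$y_{ia}=\sum_{j:\,a\in S_j}w_{ij}\beta_j,\qquad\text{and let}\qquad Y_i=\sum_{a\notin S_i}y_{ia}=\sum_jw_{ij}\beta_jt_{ij}.$$

On these coordinates, $\Delta_i$ equals a constant minus $y_{ia}$. Every ordinary neighbor of $i$ contributes to at least one $y_{ia}$. Hence

$$\|\Delta_i\|^2\ge\sum_{a\notin S_i}y_{ia}^2-\frac{Y_i^2}{k}\ge\sum_{j\in B}w_{ij}^2-\frac{Y_i^2}{k}. \tag{15}$$

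Since $\nu\le1$, the second and third cases above give $a_{ij}\ge\nu\beta_jt_{ij}$. Thus $\nu Y_i\le\langle p_i,\delta_i\rangle\le\sqrt\ell\,\|\delta_i\|$, and by (13),

$$\sum_{i\text{ hub}}\frac{Y_i^2}{k}\le\frac{f(w)}{\nu^2s}\le\frac{2cb}{\nu^2s}=o(\varepsilon cb).$$

Summing (15) over the hubs and using (14), we find that the squared weights of the mixed edges sum to at most $(1+o(1))\,\varepsilon cb$. They also sum to at least $W^2/m$. Therefore

$$m\ge(1-o(1))\,\frac{b}{\varepsilon c}=(1-o(1))\,\frac{n\ln n}{\varepsilon\lambda}.\qquad\square$$

### 4.3. Stretched grids

For large $\varepsilon$, we need data on which omitting edges is very costly. We give the axes of a grid very different scales, so that each long edge can correct only one coordinate of $\delta_i$.

**Proposition 4.3.** *Given $\eta>0$, choose $\zeta\in(0,1)$ with $\alpha/(1-\zeta)^2+4\zeta\le\alpha+\eta$. Let $D$ and $M$ be positive integers such that*

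$$D<d,\qquad 4M^D\le\zeta n,\qquad\zeta^5M^2>8(1+\varepsilon).$$

*Then $m_\alpha(n,d,\varepsilon)\ge(1-\alpha-\eta)\,nD/2$.*

*Proof.* Let $v(t)=\min\{t,M+1-t\}$. For every $y\in\{1,\dots,M\}^D$, the template has two *partners* $(y,+)$ and $(y,-)$, whose $a$th coordinates are

$$K^ay_a\pm v(y_a)/2,\qquad a=1,\dots,D .$$

In this proof, asymptotic notation refers to $K\to\infty$ with all other parameters fixed, and is uniform over the graphs considered.

In $w^0$, join partners by edges of weight 1, which ensures feasibility. For each $a$ with $y_a<M$, also join $(y,+)$ to $(y+e_a,-)$ with weight $v(y_a)K^{-a}$, where $e_a$ is the $a$th standard basis vector. Up to $o(1)$, the $a$th coordinate of $\delta_i(w^0)$ is

- $v(y_a-1)-v(y_a)$ at $(y,-)$;
- $0$ at $(y,+)$ if $y_a<M$, and $1$ there if $y_a=M$.

These numbers have absolute value at most 1, so $f(w^0)\le2nD$ for large $K$.

Now let $w$ be a feasible local graph with $f(w)\le2(1+\varepsilon)nD$, and suppose it has $m<(1-\alpha-\eta)nD/2$ edges. An edge between grid positions $y\ne y'$ has *type* $a$ if $a$ is the largest index with $y_a\ne y'_a$. Apply (3), testing against the components of the $x_i$ along the $a$th axis. The left side is $O(K^a)$, and an edge of type $a$ has length $\Omega(K^a)$ along this axis. So its weight is $O(K^{-a})$.

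Along every other axis, such an edge has length $O(K^{a-1})$. It therefore contributes $o(1)$ to the degrees, and $o(1)$ to every coordinate of $\delta_i(w)$ except the $a$th.

Call a pair $(i,a)$ *good* if $i$ is not spare, $d_i\ge\zeta$, the position $y$ of $i$ satisfies $v(y_a)\ge\zeta M$, and $i$ meets no edge of type $a$. Of the $nD$ pairs, these four conditions exclude at most

$$\zeta nD,\qquad\frac{\alpha nD}{(1-\zeta)^2},\qquad2\zeta nD,\qquad2m,$$

respectively. So at least $\zeta nD$ pairs are good.

If $(i,a)$ is good, the edge from $i$ to its partner has weight at least $\zeta-o(1)$. All other edges contribute $o(1)$ to the $a$th coordinate of $\delta_i(w)$. For large $K$, that coordinate thus has absolute value at least $\zeta^2M/2$. It follows that

$$f(w)\ge\zeta^5M^2\,nD/4>2(1+\varepsilon)nD,$$

a contradiction. Fix such a $K$ and apply Lemma 4.1. $\square$

*Proof of the remaining lower bounds.* For Theorem 3.3, take $D=r$ and $M=\lfloor(\zeta n/4)^{1/r}\rfloor$. Proposition 4.3 applies with $\varepsilon=c\,n^{2/r}$ when $c$ is small and $n$ is large.

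For Theorem 3.1 with $\varepsilon\ge1$, take $\eta=(1-\alpha)/2$ and

$$M=\Big\lceil3\sqrt{(1+\varepsilon)/\zeta^5}\,\Big\rceil,\qquad D=\min\Big\{d-1,\ \Big\lfloor\frac{\ln(\zeta n/4)}{\ln M}\Big\rfloor\Big\}.$$

Use Proposition 4.3 if $D\ge1$, and (11) otherwise. This gives $m_\alpha(n,d,\varepsilon)=\Omega(n\max\{1,D\})$. Since $\ln M=O(H(\varepsilon))$, we have $\max\{1,D\}=\Omega(\min\{d,\,1+\ln n/H(\varepsilon)\})$. $\square$

## 5. Conclusions and Future work

Once a loss of a factor $1+\varepsilon$ is allowed, the dimension in the bound of Daitch, Kelner and Spielman can be replaced by $O(1+\ln n/H(\varepsilon))$. The smallest of this bound, theirs and $\binom n2$ is always correct up to a constant factor.

Two questions remain open. Our construction takes a global minimum of a nonconvex function, and we have not shown that graphs with the sharp number of edges can be found in polynomial time. We also know the leading constant only in the range of Theorem 3.2. For hard graphs with linearly many edges, Theorem 3.3 leaves a gap of a factor of two.

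## References

Aurenhammer, F., Hoffmann, F., & Aronov, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica*, *20*, 61–76.

Bansal, N. (2019). On a generalization of iterated and randomized rounding. *Proc. 51st ACM STOC*. arXiv:1811.01597.

Batson, J., Spielman, D. A., & Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, *41*, 1704–1721.

Cheng, S.-W., Cheong, O., Lee, T., & Ren, Z. (2018). Fitting a graph to one-dimensional data. arXiv:1809.02948.

Chu, T., Gao, Y., Peng, R., Sachdeva, S., Sawlani, S., & Wang, J. (2018). Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. *Proc. 59th IEEE FOCS*. arXiv:1805.12051.

Daitch, S. I., Kelner, J. A., & Spielman, D. A. (2009). Fitting a graph to vector data. *Proc. 26th ICML* (pp. 201–208).

Friedland, O. (2026). Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.

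Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Serre, D. (2018). Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, *35*, 1209–1234.

Serre, D. (2020). Hard spheres dynamics: weak vs hard collisions. arXiv:2002.09157.

Spielman, D. A., & Teng, S.-H. (2011). Spectral sparsification of graphs. *SIAM J. Comput.*, *40*, 981–1025.
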